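# A Direct Proof of the Solution Set Characterization for Cyclically Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an equilibrium bifunction on a Banach space which is upper sign continuous, cyclically pseudomonotone, and locally Lipschitz and pseudoconvex in its second variable. Castellani and Giuli described the solution set of the associated equilibrium problem on a closed convex set in terms of one known solution and the diagonal Clarke subdifferential. We give a short proof of their theorem. From nonsmooth analysis it needs only the nonemptiness of the Clarke subdifferential and the first order optimality condition, and it uses no theory of pseudomonotone operators. Cyclic pseudomonotonicity is required only for cycles of three points.

*Keywords:* Equilibrium problem, solution set, cyclic pseudomonotonicity, diagonal subdifferential

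*2020 Mathematics Subject Classification:* 90C33, 47H05, 49J52

## 1. Introduction

Throughout, $\mathbb X$ is a real Banach space, $\mathbb X^*$ is its dual, and $C\subseteq\mathbb X$ is nonempty, closed and convex. An equilibrium bifunction is a function $f:\mathbb X\times\mathbb X\to\mathbb R$ which vanishes on the diagonal. The corresponding equilibrium problem has the solution set
$$S(f,C)=\{x\in C : f(x,y)\ge 0,\ \forall y\in C\}.$$

Mangasarian [11] showed how to describe all the solutions of a convex program once one of them is known. Castellani and Giuli obtained such a description for locally Lipschitz pseudoconvex programs [2], and then for equilibrium problems [3, Theorem 4.3]. The latter theorem is our subject. It assumes that $f$ is upper sign continuous, cyclically pseudomonotone, and locally Lipschitz and pseudoconvex in the second variable. It characterizes the solutions by the constancy of a cone built from the diagonal subdifferential operator $T_f$.

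The only earlier proof known to us is the one in [3]. It transfers pseudomonotonicity and cyclic pseudomonotonicity from $f$ to $T_f$, using Lebourg's mean value theorem and a theorem of Penot and Quang [12], and it transfers upper sign continuity as well. A criterion of Hadjisavvas [8] then shows that $T_f$ is $D$-maximal pseudomonotone. Two results of Hadjisavvas and Schaible [9] show that $T_f$ and its enlargement $\widehat T_f$ are pseudomonotone$_*$. The characterization is deduced from this last property.

We replace this chain by one observation about $f$ itself (Lemma 2.3): if $x,y$ are solutions and $f(y,w)<0$, then $f(x,\cdot)$ is negative somewhere between $y$ and $w$. The optimality condition over a half-space then carries a multiplier from $x$ to $y$. Sections 2 and 3 contain the whole proof. Section 4, on which the proof does not depend, recovers the cyclic and $D$-maximal pseudomonotonicity results of [3].

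Several ingredients have precedents. The use of cycles to move dual vectors between points comes from [9]. For maximal monotone operators, cycles of three points are known to suffice for this purpose (see [6, Proposition 2.3]). Passing to an intermediate point of a segment is Minty's classical device, which also underlies the criterion in [8]. Minimality over a half-space is the defining property of the Greenberg–Pierskalla subdifferential [7], applied to solution sets by Suzuki and Kuroiwa [13]. The two cases in our proof correspond to Ivanov's alternative for smooth quasiconvex programs [10, Lemma 2.6]. Our contribution is the direct argument at the level of the bifunction.

It remains to set the notation. We write $(x,y)=\{x+t(y-x):0<t<1\}$ and, for any $K\subseteq\mathbb X$ and $x\in K$,
$$N(x,K)=\{x^*\in\mathbb X^*:\langle x^*,w-x\rangle\le0,\ \forall w\in K\}.$$
The Clarke subdifferential of a locally Lipschitz function $\varphi:\mathbb X\to\mathbb R$ is denoted by $\partial^\circ\varphi$. The function is $\partial^\circ$-pseudoconvex if $\varphi(y)<\varphi(x)$ implies $\langle x^*,y-x\rangle<0$ for every $x^*\in\partial^\circ\varphi(x)$. We use the following basic facts [4, Propositions 2.1.2, 2.3.2, 2.4.4 and the Corollary to Proposition 2.4.3].

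**Theorem 1.1 (Clarke).** *Let $\varphi:\mathbb X\to\mathbb R$ be locally Lipschitz and $x\in\mathbb X$. Then $\partial^\circ\varphi(x)$ is nonempty. It contains $0$ if $x$ is a local minimizer of $\varphi$, and it meets $-N(x,K)$ if $x$ minimizes $\varphi$ over a closed convex set $K$.*

In particular, every local minimizer of a $\partial^\circ$-pseudoconvex function is global.

## 2. Two sign properties of equilibrium bifunctions

We keep the standing assumptions of [3]: $f$ is an equilibrium bifunction on $\mathbb X\times\mathbb X$, and each $f(x,\cdot)$ is locally Lipschitz and $\partial^\circ$-pseudoconvex. The diagonal subdifferential operator is $T_f(x)=\partial^\circ f(x,\cdot)(x)$. Since $f(x,x)=0$, pseudoconvexity gives
$$f(x,y)<0\quad\Longrightarrow\quad\langle x^*,y-x\rangle<0,\quad\forall x^*\in T_f(x).\tag{1}$$
By (1) and Theorem 1.1, the set $Z=\{x:0\in T_f(x)\}$ satisfies
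$$Z=\{x\in\mathbb X:f(x,w)\ge0,\ \forall w\in\mathbb X\}.\tag{2}$$

**Definition 2.1.** The bifunction $f$ is *upper sign continuous* if, whenever $f(y,w)<0$, there is $z\in(y,w)$ with $f(z,w)<0$. It is *$n$-cyclically pseudomonotone* if, for all $x_1,\dots,x_n\in\mathbb X$,
$$f(x_i,x_{i+1})\ge0\quad(1\le i<n)\qquad\Longrightarrow\qquad f(x_n,x_1)\le0.$$
It is *pseudomonotone* if this holds for $n=2$, and *cyclically pseudomonotone* if it holds for every $n\ge 2$.

The first condition is the contrapositive of [3, Definition 3.4]. For $n=3$ the second can be written as
$$f(z,y)>0\ \text{ and }\ f(y,x)\ge0\quad\Longrightarrow\quad f(x,z)<0.\tag{3}$$
Taking $z=x$ shows that (3) implies pseudomonotonicity.

The first lemma is a standard property of pseudoconvex functions.

**Lemma 2.2.** *If $x\notin Z$, $x^*\in T_f(x)$ and $\langle x^*,y-x\rangle>0$, then $f(x,y)>0$.*

**Proof.** By (1), $f(x,\cdot)$ is nonnegative on the open set $\{w:\langle x^*,w-x\rangle>0\}$, which contains $y$. If $f(x,y)=0$, then $y$ is a local, hence global, minimizer of $f(x,\cdot)$. By (2) this gives $x\in Z$, a contradiction. $\square$

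**Lemma 2.3.** *Let $f$ be upper sign continuous and $3$-cyclically pseudomonotone, and let $f(y,x)\ge0$.*

(a) *If $f(y,w)<0$, then $f(x,z)<0$ for some $z\in(y,w)$.*

(b) *If $x\in Z$, then $y\in Z$.*

**Proof.** For (a), choose $z\in(y,w)$ with $f(z,w)<0$, and any $z^*\in T_f(z)$. Then $z\notin Z$, and $\langle z^*,w-z\rangle<0$ by (1). As $y-z$ is a negative multiple of $w-z$, we have $\langle z^*,y-z\rangle>0$. Lemma 2.2 gives $f(z,y)>0$, and (3) gives $f(x,z)<0$. Part (b) follows from (a) and (2). $\square$

## 3. Characterization of the solutions

The operator which appears in the characterization is given by the formula [3, Section 3]
$$\widehat T_f(x)=\begin{cases}\bigcup_{r>0}rT_f(x),&x\notin Z,\\[2pt] N(x,L_x),&x\in Z,\end{cases}$$
where
$$L_x=\{u\in\mathbb X:\langle u^*,x-u\rangle=0\text{ for some }u^*\in T_f(u)\}.$$
This is Hadjisavvas's expression for the largest pseudomonotone operator equivalent to a given pseudomonotone operator [8]. We use only the formula.

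The next statement is [3, Theorem 4.3], with the cyclic assumption restricted to three points.

**Theorem 3.1.** *Under the standing assumptions, let $f$ be*

(i) *upper sign continuous,*

(ii) *$3$-cyclically pseudomonotone.*

*For $x\in C$ put $M(x)=\widehat T_f(x)\cap-N(x,C)$. If $\bar x\in S(f,C)$, then*
$$S(f,C)=\{x\in C:M(x)=M(\bar x)\}.$$

**Proof.** We begin by showing that $M$ is constant on $S(f,C)$. Let $x,y\in S(f,C)$ and $x^*\in M(x)$, so that $\langle x^*,y-x\rangle\ge0$. We claim that
$$\langle x^*,y-x\rangle=0\qquad\text{and}\qquad x^*\in\widehat T_f(y).\tag{4}$$
Since $f(x,y)\ge0$ and $f(y,x)\ge0$, Lemma 2.3(b) leaves two cases.

*Case 1: $x,y\notin Z$.* After a positive rescaling, we may assume $x^*\in T_f(x)$. Pseudomonotonicity gives $f(x,y)\le0$, so Lemma 2.2 yields the equality in (4). If $f(y,w)<0$, then Lemma 2.3(a) and (1) provide $z\in(y,w)$ with
$$\langle x^*,z-y\rangle=\langle x^*,z-x\rangle<0,$$
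and therefore $\langle x^*,w-y\rangle<0$. Thus $y$ minimizes $f(y,\cdot)$ over the half-space
$$H=\{w\in\mathbb X:\langle x^*,w-y\rangle\ge0\}.$$
Since $-N(y,H)=\{\lambda x^*:\lambda\ge0\}$, Theorem 1.1 gives $\lambda x^*\in T_f(y)$ for some $\lambda\ge0$. Here $\lambda\neq0$ because $y\notin Z$. Hence $x^*\in\widehat T_f(y)$.

*Case 2: $x,y\in Z$.* If $u\in L_x$, then $f(u,x)\ge0$ by (1), so $u\in Z$ by Lemma 2.3(b). Conversely, the choice $u^*=0$ shows that $Z\subseteq L_x$. Thus $L_x=Z$, and likewise $L_y=Z$. Now $x^*\in N(x,Z)$ and $y\in Z$ give $\langle x^*,y-x\rangle\le0$, so the equality in (4) holds. By that equality, $x^*\in N(y,Z)=\widehat T_f(y)$.

This proves (4). The equality in (4) also turns $x^*\in-N(x,C)$ into $x^*\in-N(y,C)$. Hence $M(x)\subseteq M(y)$, and by symmetry $M(x)=M(y)$.

Conversely, let $x\in C$ satisfy $M(x)=M(\bar x)$. The set $M(\bar x)$ is nonempty: it contains $0$ if $\bar x\in Z$, and otherwise we apply Theorem 1.1 to $f(\bar x,\cdot)$ on $C$. If $x\in Z$, then $x$ is a solution by (2). If $x\notin Z$, a positive multiple of any element of $M(x)$ lies in $T_f(x)\cap-N(x,C)$, and $x$ is a solution by (1). $\square$

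For a locally Lipschitz $\partial^\circ$-pseudoconvex function $\varphi$, the bifunction $f(x,y)=\varphi(y)-\varphi(x)$ is continuous and sums to zero around every cycle. So Theorem 3.1 contains the characterization of minimizers in [2] and [3, Corollary 4.4].

Two examples clarify assumption (ii). They rest on plane rotations, the classical test case for cyclic monotonicity [1]. In both, $f$ is continuous and affine in the second variable, so the standing assumptions and (i) hold. The first shows that (ii) is strictly weaker than cyclic pseudomonotonicity.

**Example 3.2.** On $\mathbb R^2$ let $f(x,y)=\langle x,y-x\rangle+\det(x,y)$. With $a=y-x$ and $b=z-x$,
$$f(x,y)+f(y,z)+f(z,x)=\det(a,b)-\tfrac12\left(\|a\|^2+\|b\|^2+\|a-b\|^2\right)\le0,$$
so (ii) holds. However, $f(x,y)=(\sqrt3-1)/2>0$ whenever $x,y$ are consecutive vertices, in counterclockwise order, of a regular hexagon inscribed in the unit circle. Hence $f$ is not cyclically pseudomonotone.

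The second shows that pseudomonotonicity cannot replace (ii).

**Example 3.3.** On $\mathbb R^2$ let $f(x,y)=\det(x,y)$ and $C=\mathbb R\times\{0\}$. Then $f$ is pseudomonotone, $S(f,C)=C$, $T_f(x)=\{(-x_2,x_1)\}$ and $Z=\{0\}$. For $x\in C$, the set $M(x)$ contains $0$ exactly when $x=0$. Thus $M$ is not constant on $S(f,C)$.

## 4. Further properties of the diagonal operator

Similar arguments recover Theorems 2.4 and 3.10 and Corollary 3.7 of [3].

An operator $T:\mathbb X\rightrightarrows\mathbb X^*$ is *$n$-cyclically pseudomonotone* if, for all $x_i\in\mathbb X$ and $x_i^*\in T(x_i)$, the inequalities $\langle x_i^*,x_{i+1}-x_i\rangle\ge0$ for $1\le i<n$ imply $\langle x_n^*,x_1-x_n\rangle\le0$. The case $n=2$ is pseudomonotonicity, and validity for every $n$ is cyclic pseudomonotonicity [5]. Since $T_f$ has domain $\mathbb X$, it is *$D$-maximal pseudomonotone* if it is pseudomonotone and $\widehat T_f$ has no proper pseudomonotone extension.

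In this section only, we use the theorem that the Clarke subdifferential of a locally Lipschitz $\partial^\circ$-pseudoconvex function is pseudomonotone [12, Theorem 4.1].

**Theorem 4.1.** *Let $f$ satisfy the standing assumptions.*

(a) *If $f$ is $n$-cyclically pseudomonotone, then so is $T_f$.*

(b) *If $f$ is pseudomonotone and upper sign continuous, then $T_f$ is $D$-maximal pseudomonotone.*

**Proof.** (a) We have
$$f(x,y)\le0\quad\Longrightarrow\quad\langle x^*,y-x\rangle\le0,\quad\forall x^*\in T_f(x).\tag{5}$$
For $x\notin Z$ this is Lemma 2.2. For $x\in Z$, the point $y$ minimizes $f(x,\cdot)$, so $0\in\partial^\circ f(x,\cdot)(y)$, and the pseudomonotonicity of $\partial^\circ f(x,\cdot)$ gives (5).

Now suppose that $x_i^*\in T_f(x_i)$ and $\langle x_i^*,x_{i+1}-x_i\rangle\ge0$ for $i<n$. By (1), $f(x_i,x_{i+1})\ge0$ for $i<n$. Hence $f(x_n,x_1)\le0$, and (5) applies.

(b) By (a), $T_f$ is pseudomonotone. Let $P$ be a pseudomonotone extension of $\widehat T_f$ and let $x^*\in P(x)$. We must show that $x^*\in\widehat T_f(x)$.

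Suppose $x\in Z$. Each $u\in L_x$ has some $u^*\in\widehat T_f(u)$ with $\langle u^*,x-u\rangle=0$, where we take $u^*=0$ if $u\in Z$. Pseudomonotonicity of $P$ gives $\langle x^*,u-x\rangle\le0$. Thus $x^*\in N(x,L_x)$.

Suppose $x\notin Z$. If $f(x,w)<0$, choose $z\in(x,w)$ with $f(z,w)<0$. Then $z\notin Z$, and any $z^*\in T_f(z)\subseteq P(z)$ satisfies $\langle z^*,x-z\rangle>0$ by (1). Pseudomonotonicity of $P$ gives $\langle x^*,z-x\rangle<0$, and so $\langle x^*,w-x\rangle<0$. Thus $x$ minimizes $f(x,\cdot)$ over $\{w:\langle x^*,w-x\rangle\ge0\}$. Theorem 1.1 gives $\lambda x^*\in T_f(x)$ for some $\lambda\ge0$, and $\lambda\ne0$ because $x\notin Z$. $\square$
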